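# Approximation Schemes for Euclidean Networks of Prescribed Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a property of colored graphs that is expressible in counting monadic second-order logic. Given $n$ colored points, we seek the shortest connected graph on these points that has the property. Edges may cross. If the property admits only trees, we give a deterministic polynomial time approximation scheme in the plane, and a quasipolynomial one in every fixed dimension. If it admits only graphs of bounded degree and bounded treewidth, we give a quasipolynomial time approximation scheme in every fixed dimension.

We also show that neither of these two bounds can be dropped, even for points on a line. For one fixed property of graphs of treewidth 2 the problem is APX-hard. For one fixed property of planar graphs of degree at most 4, it has no constant-factor approximation in quasipolynomial time unless EXP = NEXP.

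## 1 Introduction

An instance of the *$\varphi$-network problem* consists of $n$ nodes in $\mathbb{R}^k$, each with a color from a fixed finite set. Nodes may coincide. The goal is a connected simple graph on exactly these nodes that satisfies $\varphi$ and has minimum total edge length. Here $\varphi$ is a fixed sentence of *counting monadic second-order logic* (CMSO). It may test colors and incidence, quantify over vertices, edges and sets of either, and test the size of a set modulo a constant. It constrains the abstract graph, so the segments that represent edges may cross.

Salesman tours and spanning trees of degree at most 3 are two such problems. So are tours that alternate between red and blue, trees of bounded hop diameter, caterpillars, trees with all degrees odd, and Halin graphs. An *approximation scheme* returns, for each $\epsilon>0$, a solution of length at most $(1+\epsilon)\mathrm{OPT}$. It is a PTAS if it takes polynomial time for fixed $\epsilon$, and a QPTAS if it takes time $2^{\mathrm{poly}(\log n)}$.

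The schemes of Arora [3] and Mitchell [19] depend on cutting a solution apart and reconnecting it locally. A constraint on the shape of the solution usually does not survive this operation, and such constraints have been treated one at a time. Arora and Chang [4] found a patching argument for degree bounds and obtained running time $n^{O(\log^5 n)}$ in the plane. Laue and Matijević [18] gave a QPTAS for trees with a bounded number of hops. Constant-factor approximations are known for alternating tours [2, 8] and for tours that cycle through several colors [20]. Arora and Chang close their paper by asking which other problems with topological constraints have approximation schemes.

We answer this question for constraints on the abstract graph, in terms of their treewidth and degree. The sentence $\varphi$ and the dimension $k$ are fixed throughout.

| Graphs admitted by $\varphi$ | Result |
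|---|---|
| Trees, any degree | For every $\varphi$: a PTAS in $\mathbb{R}^2$ and a QPTAS in $\mathbb{R}^k$ (Theorems 3 and 10) |
| Bounded treewidth, bounded degree | For every $\varphi$: a QPTAS in $\mathbb{R}^k$ (Theorem 11) |
| Treewidth at most 2, any degree | For some $\varphi$: APX-hard on a line (Theorem 15) |
| Planar, degree at most 4 | For some $\varphi$: no quasipolynomial constant-factor approximation on a line, unless EXP = NEXP (Theorem 17) |

The planar PTAS also allows every node its own set of permitted degrees, and it applies to tours whose color sequence must lie in a fixed regular language. The positive results resemble Courcelle's theorem [10], but there the input graph has bounded treewidth. Here the input graph is complete and only the solution is restricted. We know of no earlier approximation scheme of this generality.

Our algorithms do not patch. They let many edges cross a boundary, and record only how many there are of each logical type. Pieces of equal type are interchangeable, so a solution can be rebuilt from the counts. Theorem 15 shows where this fails: at treewidth 2, vertices of high degree let a fixed sentence compare error-resistant names of distant sites.

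Several ingredients are borrowed. Fekete et al. [14] treated degree constraints as flows, and Arora, Raghavan and Rao [5] counted flow at portals. Cohen-Addad's PTAS for uniform capacitated median clustering in the plane [9] is the closest precedent for handling such counts in polynomial time. Our rounding is a form of linear grouping [15]. Lemma 9 is a version of Esparza's description of context-free derivations by balance and reachability [13]. Connectivity is handled by the representative sets of Bodlaender et al. [6], which were applied to Euclidean approximation schemes in [17].

All our algorithms are deterministic and detect infeasible instances. We assume $n\ge2$ and $\epsilon<1$, and count arithmetic on distances at unit cost.

## 2 Trees

We work with a local description of the constraint, which may differ from node to node.

**Definition 1 (Legal tree).** Let $Q$ be a set of $q$ *states*. A *rule* is a pair $(a,c)$ with $a\in Q$ and $c\in\{0,\dots,n-1\}^Q$. Suppose we are given a root node $r$ and a list of rules for each node. A spanning tree rooted at $r$ is *legal* if the nodes can be given states so that every node has on its list the pair $(a,c)$, where $a$ is its own state and $c$ counts its children in each state.

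**Theorem 2.** *For nodes in the plane, a legal tree of length at most $1+\epsilon$ times the minimum can be found in time $n^{O(q/\epsilon)}$.*

The case $q=1$ gives each node an arbitrary set of permitted degrees. The general case implies our main result on trees.

**Theorem 3.** *Let $\varphi$ be a fixed CMSO sentence whose connected models are all trees. Then the $\varphi$-network problem in the plane has an approximation scheme with running time $n^{O(1/\epsilon)}$.*

The deduction uses Courcelle's recognizability theorem, in the following form.

**Lemma 4 (Types [10, 11]).** *Fix $\varphi$, and consider colored graphs with a bounded number of numbered, uncolored vertices called terminals. These graphs can be assigned finitely many types with two properties. The type of a graph without terminals determines whether it satisfies $\varphi$. The types of the operands determine the type of the result for each of these operations: gluing two graphs along equally numbered terminals, renumbering terminals, adding an isolated terminal, joining two terminals by an edge, and turning a terminal into an ordinary vertex of a given color.*

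*Proof of Theorem 3.* Choose any root. Let the state of a node $v\ne r$ be the type of its subtree together with an edge from $v$ to one terminal, which stands for the parent. By Lemma 4, this state is determined by the color of $v$ and the number of children in each state. List all rules that arise in this way. For $r$, list the child counts that make $\varphi$ true, with an arbitrary state. The legal trees are then exactly the trees that satisfy $\varphi$, and $q$ is a constant. □

**Remark 1.** A tour with a given start node is a path from that node to a coincident copy of it. Using the states of a finite automaton, Theorem 2 therefore gives a planar PTAS for tours whose color sequence belongs to a fixed regular language. This includes the polychromatic TSP with any fixed number of colors. When the number of colors is part of the input, that problem is APX-hard in the plane [20].

We now set up the proof of Theorem 2. A ratio of $1+O(\epsilon)$ suffices. We may assume $\epsilon\ge1/n$, since otherwise exhaustive search meets the time bound.

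Scale the instance to diameter $n/\epsilon$, unless its diameter is zero, and move each node to the center of a unit grid square. Solutions are connected and have $O(n)$ edges, so their lengths change by $O(\epsilon)\mathrm{OPT}$. The nodes now lie in $[0,L]^2$, where $L=O(n^2)$ is a power of two.

Translate the nodes by a *shift* from $\{0,\dots,L-1\}^2$, and quarter $[0,2L]^2$ recursively down to unit squares. The squares that contain nodes are called *cells*. The nodes in a unit square coincide. Below each unit square we hang a binary tree of *degenerate* cells, each a single location, whose leaves hold one node apiece. For a random shift and each side length $s\ge1$,

$$\Pr[u\text{ and }v\text{ lie in different cells of side }s]=O(|uv|/s). \tag{1}$$

The algorithm tries all shifts.

A nondegenerate cell has $M=\Theta(\log n/\epsilon)$ *portals*, evenly spaced and numbered in order around its boundary. A degenerate cell has its location as its only portal. A *load vector* assigns nonnegative integers to the portals of a cell, with total $V\le n$. It is *bundled* if each prefix sum equals $V$ or is a multiple of $\lceil V/M\rceil$. For given $V$, the prefix sums form a nondecreasing sequence drawn from at most $M+1$ values. Hence there are at most $(n+1)4^M$ bundled vectors.

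An *interface* of a cell consists of a bundled vector for each state and each of the two directions *in* and *out*. A cell has $2^{O(qM)}$ interfaces. Each positive entry of an interface is called a *station*. It has a state, a direction, a load, and the position of its portal. Stations of different cells are distinct, even if their positions agree.

**Definition 5 (Relay network).** A *relay network* consists of an interface for each cell, with no stations at the top cell, and a directed multigraph on the nodes and stations, subject to the following.

(a) A leaf cell with node $v$ follows some rule $(a,c)$ of $v$. Its inward loads are $c$. Its outward load is one unit of state $a$, or nothing if $v=r$. Its arcs run from its in-stations to $v$ and from $v$ to its out-station, one per unit of load.

(b) For any other cell $C$, the *sources* are the in-stations of $C$ and the out-stations of its children. The *sinks* are the out-stations of $C$ and the in-stations of its children. Each arc of $C$ runs from a source to a sink of the same state. The number of arcs of $C$ at each source or sink equals its load.

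(c) Every node and station has a directed path to $r$.

The length of the network is the total length of its arcs.

In a relay network every station has as many incoming as outgoing arcs. Every node other than $r$ has exactly one outgoing arc, and $r$ has none.

**Theorem 6 (Structure Theorem for trees).** *If a legal tree exists, then for some shift there is a relay network of length at most $(1+\epsilon)\mathrm{OPT}$. Conversely, every relay network can be turned in polynomial time into a legal tree that is no longer.*

### 2.1 Dynamic Programming Algorithm

We show how to find a shortest relay network in time $2^{O(qM)}$. Together with Theorem 6, this proves Theorem 2.

First we restate condition (c). *Mark* one outgoing arc at each vertex other than $r$. Condition (c) holds if and only if this can be done so that the marked arcs, taken as undirected edges, connect all vertices. In one direction, mark the first arc of a path to $r$ with fewest arcs. In the other, there is one marked arc fewer than there are vertices, so the marked arcs form a tree, and following them must lead to $r$. We call a relay network with such a marking a *marked network*.

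Recording which stations are connected to which would take $M^{\Theta(M)}$ table entries. The next lemma avoids this.

**Lemma 7 (Pruning [6, Theorem 3.7]).** *Let $\mathcal F$ be a family of graphs that all contain a nonempty vertex set $U$, each graph having a weight. One can select at most $2^{|U|}$ of them with the following property. Let $K$ be any graph that meets the members of $\mathcal F$ only in $U$. If $F\cup K$ is connected for some $F\in\mathcal F$, then $F'\cup K$ is connected for some selected $F'$ of no greater weight. The time is $2^{O(|U|)}$ times a polynomial in the input size.*

The lemma is stated in [6] for partitions of $U$. To obtain this form, discard the graphs that have a component disjoint from $U$, and represent each remaining graph by the partition that its components induce on $U$.

A *partial network* for a cell $C$ specifies the interfaces, arcs and marks of $C$ and all its descendants, subject to (a) and (b). To *prune* partial networks is to apply Lemma 7 to their graphs of marked arcs, with total arc length as the weight. We always include $r$ in these graphs, as an isolated vertex if necessary.

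For each cell and interface we store a family of partial networks, working upward. At a leaf the family is read off from the rules. At any other cell $C$, we try every choice of interfaces for $C$ and its children. Let $U$ consist of $r$ and the sources and sinks of $C$, so that $|U|=O(qM)$.

**Step 1.** Form a candidate from each choice of one stored partial network per child. Add the stations of $C$ as isolated vertices.

**Step 2.** Take the sources one at a time. Extend each candidate, in every possible way, by a marked arc from the current source to a sink of the same state. Group the results by the vector $h$ that counts the marked arcs of $C$ entering each sink. Discard the groups in which $h$ exceeds a load, and prune each other group with respect to $U$. The entries of $h$ sum to at most $|U|$, so there are at most $4^{|U|}$ groups.

**Step 3.** Add the unmarked arcs of $C$ by solving a minimum-cost transportation problem for each state. A source supplies its load minus one, and a sink demands its load minus its entry in $h$. Discard the candidate if there is no solution.

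After all choices have been tried, pool the candidates that have the same interface at $C$. Prune each pool with respect to $r$ and the stations of $C$, and store the result. At the top cell this leaves at most one network, and its marked arcs are connected.

**Claim.** *Given a marked network and a cell $C$, we can replace its partial network for $C$ by a stored one with the same interface, obtaining a marked network that is no longer.*

*Proof.* This is clear for leaves. Otherwise apply the claim to the children of $C$ in turn. The network then contains a candidate from Step 1.

Two candidates in one group of Step 2 leave the same number of arcs missing at every source and sink. Either can therefore replace the other without violating (a) or (b). The remaining marked arcs of the network meet them only in $U$. By Lemma 7, after each pruning we can substitute a surviving candidate, keep the marked arcs connected, and not increase the length. Step 3 changes only unmarked arcs, and chooses them optimally. The last pruning is justified in the same way as the earlier ones. □

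Applied to the top cell, the claim shows that the output is optimal. Each step handles $2^{O(qM)}$ candidates, and there are polynomially many cells and shifts. The total time is $2^{O(qM)}=n^{O(q/\epsilon)}$.

### 2.2 Proof of Structure Theorem

**Lemma 8 (Bundling Lemma).** *Any $V\le n$ points on the boundary of a cell of side $s$ can be moved to portals so that the load vector is bundled and the total displacement is at most $6Vs/M$.*

*Proof.* Move each point to its nearest portal, at cost at most $2s/M$ per point. Sort the points by portal number and cut the sequence into groups of $b=\lceil V/M\rceil$, the last possibly smaller. Move each group along the boundary to the portal of its first member. The resulting vector is bundled. Each gap between consecutive portals is straddled by at most one group, so at most $b-1\le V/M$ points traverse it. The gaps have total length at most $4s$. □

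The converse direction needs more care. Connecting incoming arcs to outgoing arcs arbitrarily respects all the rules, but may create cycles.

**Lemma 9 (Untangling Lemma).** *Given a relay network, one can find in polynomial time a legal tree that is no longer.*

*Proof.* At each station, pair the incoming arcs with the outgoing arcs. The *successor* of an arc that enters a station is its partner there. The successor of an arc that enters a node $v\ne r$ is the outgoing arc of $v$. Call an arc *good* if following successors from it leads to $r$, and *bad* otherwise. An arc and its successor are both good or both bad. We show that while bad arcs exist, a change of pairings increases the number of good arcs.

Let $B$ be the digraph formed by the bad arcs and their endpoints. Every vertex of $B$ has an outgoing arc in $B$, so $r\notin B$. Take a strongly connected component $S$ of $B$ that no bad arc leaves. By (c), some arc $e'$ leaves $S$, and it must be good. Its tail $x$ also has a bad outgoing arc, so $x$ is a station. That bad arc stays inside $S$, so $x$ lies on a simple directed cycle $Z$ of bad arcs.

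At the stations of $Z$, re-pair the bad arcs among themselves so that the successor of each arc of $Z$ is the next arc of $Z$. At the nodes of $Z$ this already holds. No good arc is affected.

Let $z$ and $z'$ be the arcs of $Z$ that enter and leave $x$, and let $e$ be the arc paired with $e'$ at $x$. Replace the pairs $(e,e')$ and $(z,z')$ by $(e,z')$ and $(z,e')$. The route from $e'$ to $r$ did not use $z$, which was bad. It did not use $e$ either, since it would then have been cyclic. So $e'$ is still good. Hence all arcs of $Z$ are now good, and so is $e$. Every other formerly good arc either keeps its route or reaches $e$. The number of good arcs has increased.

When all arcs are good, define the parent of $v\ne r$ to be the first node reached by following successors from the outgoing arc of $v$. Every node leads to $r$, so this is a spanning tree. There are no successor cycles, so tracing back from an arc that enters a node $w$ ends at a unique child of $w$. The state is constant along this route. Thus the children of $w$ have the counts required by its rule in (a), and the tree is legal. The routes are arc-disjoint, and the triangle inequality gives the bound on the length. □

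*Proof of Theorem 6.* Lemma 9 is the second assertion. For the first, fix a shortest legal tree and its states.

Consider the segment from a node $u$ to its parent $v$. It first leaves the cells that contain $u$ but not $v$, from smallest to largest. It then enters the cells that contain $v$ but not $u$, from largest to smallest. Record a crossing point for each of these cells, labeled with the state of $u$ and the direction. For a degenerate cell the point is its location, and needs no rounding.

Apply Lemma 8 separately to each nondegenerate cell, state and direction. This defines the interfaces. Replace each tree edge by the path through the stations to which its crossing points were moved. Conditions (a) and (b) hold by construction. Condition (c) holds because every station lies on a path from some node to its parent.

The length grows by at most twice the total displacement. We may thus charge $12s/M$ to each crossing of a cell of side $s$. An edge $uv$ has two such crossings if $u$ and $v$ lie in different cells of side $s$, and none otherwise. By (1), its expected charge is $O(|uv|/M)$ for each of the $O(\log n)$ values of $s$. So for some shift the increase is $O(\log n/M)\,\mathrm{OPT}$. This is at most $\epsilon\,\mathrm{OPT}$ when the constant in $M$ is large enough. □

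### 2.3 Trees in $\mathbb{R}^k$

**Theorem 10.** *For fixed $k\ge2$, Theorem 2 holds in $\mathbb{R}^k$ with running time $2^{O(q(\log n/\epsilon)^{k-1})}$. Theorem 3 holds with the same bound for a constant $q$.*

*Proof.* Cells are now cubes with up to $2^k$ children, and (1) still holds. Let $m=\Theta(\log n/\epsilon)$. The portals of a cube of side $s$ are the boundary points of a grid of spacing $s/m$ aligned with the cube, so $M=\Theta(m^{k-1})$. The grid graph on the portals is connected. Numbering them in preorder along a spanning tree makes the distances between consecutive portals sum to at most $2Ms/m$.

The proof of Lemma 8 now gives displacement $O(Vs/m)$, and the expected increase in Theorem 6 becomes $O(\log n/m)\,\mathrm{OPT}$. Lemma 9 and the dynamic program are unchanged. □

## 3 Degree-Restricted Networks of Bounded Treewidth

**Theorem 11.** *Fix $k$, $\Delta$, $t$, and a CMSO sentence $\varphi$ whose connected models all have degree at most $\Delta$ and treewidth at most $t$. Then the $\varphi$-network problem in $\mathbb{R}^k$ has an approximation scheme with running time $2^{(\log n/\epsilon)^{O(1)}}$.*

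We may assume that $\varphi$ implies connectivity. We use the rounding, shifts and cells of Section 2, in $\mathbb{R}^k$. A piece of the solution is now attached to the rest at several terminals, so we describe it by its type and the approximate positions of all of them.

Let $w=6(t+1)$, and let $m=\Theta(\log^2n/\epsilon)$ be even. A *token* consists of:

- a nondegenerate cell $H$, called its *home*;
- an integer *height* between $0$ and $O(\log n)$;
- a type with some number $\ell\le w$ of terminals;
- points $x_1,\dots,x_\ell$ of the grid that divides $H$ into $m^k$ equal cubes.

A token is *final* if its home is the top cell, $\ell=0$, and its type satisfies $\varphi$.

**Definition 12 (Move and plan).** A *move* of a node $v$ has one output token, with points $x_1,\dots,x_\ell$, a set $E\subseteq\{1,\dots,\ell\}$, and at most $\Delta$ input tokens of smaller height. The homes of all these tokens contain $v$. Each input comes with an injection $\iota$ from its terminal numbers into $\{0,\dots,\ell\}$.

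The output type must be the one obtained as follows. Glue the inputs onto terminals $0,\dots,\ell$ according to the injections. Join terminal $0$ to the terminals in $E$. Then make terminal $0$ an ordinary vertex with the color of $v$.

Let $x_0$ be the position of $v$, and write $y_1,y_2,\dots$ for the points of an input. The *price* of the move is

$$\sum_{i\in E}|x_0x_i|\;+\;\Delta\sum_{\text{inputs}}\ \sum_i|y_i\,x_{\iota(i)}|. \tag{2}$$

A *plan* assigns a move to every node so that the multiset of outputs equals the multiset of inputs plus one final token. Its price is the sum of the prices of its moves.

**Theorem 13 (Structure Theorem for bounded degree and treewidth).** *If the instance is feasible, then for some shift there is a plan of price at most $(1+\epsilon)\mathrm{OPT}$. Conversely, every plan yields in polynomial time a solution whose length is at most its price.*

### 3.1 Dynamic Programming Algorithm

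For a cell $C$, there are $T=O(m^{kw}\log^2n)$ tokens whose home is $C$ or an ancestor of $C$. The table of $C$ is indexed by the net production, outputs minus inputs, of each of these tokens. An entry holds the cheapest choice of moves for the nodes of $C$ that has this net production and balances every token whose home is a proper descendant of $C$.

At a leaf we enumerate the moves. At any other cell we combine one entry from each child and add the vectors. We use only entries that balance the tokens whose home is the child itself, since no node outside the child can use those tokens. At the top we ask for a net production of one final token and nothing else.

Each coordinate lies between $-\Delta n$ and $n$, so a cheapest plan is found in time $n^{O(T)}$. Thus Theorem 13 implies Theorem 11.

### 3.2 Proof of Structure Theorem

An *elimination tree* of a connected graph $G$ is formed by choosing a vertex as the root, deleting it, and recursing on the components to obtain its subtrees. Let $K_v$ consist of $v$ and its descendants. Let $N(K)$ be the set of vertices outside $K$ that have a neighbor in $K$, and put $N_v=N(K_v)$. For each child $c$ of $v$ we have $v\in N_c\subseteq N_v\cup\{v\}$. In particular, $v$ has at most $\deg v$ children. The next lemma is a standard separator construction; compare [7].

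**Lemma 14.** *A connected $n$-vertex graph of treewidth at most $t$ has an elimination tree of height $O((t+1)\log n)$ with $|N_v|\le6(t+1)$ for all $v$.*

*Proof.* For every vertex set $A$ in such a graph, there are at most $t+1$ vertices whose removal leaves at most $|A|/2$ members of $A$ in each component.

Suppose the recursion has reached a component $K$ with $|N(K)|\le4(t+1)$, as is true initially. Let $X$ be the union of such separators for $A=K$ and $A=N(K)$. Choose roots from $X$ for as long as the current component meets $X$. This lasts at most $2(t+1)$ levels. Every component $K'$ encountered has $N(K')\subseteq N(K)\cup X$, so $|N(K')|\le6(t+1)$.

Once $K'$ avoids $X$, we have $|K'|\le|K|/2$. Moreover, $N(K')\setminus X$ lies in $N(K)$ and in one component of $G-X$, so it has at most $2(t+1)$ members. Hence $|N(K')|\le4(t+1)$, and we can repeat. □

*Proof of Theorem 13.* Let $G$ be an optimum solution, with an elimination tree from Lemma 14. Let $G_v$ consist of the edges that have an end in $K_v$, with $N_v$ as its terminals. This graph is connected. Every edge of $G$ joins a vertex to one of its ancestors, and belongs to $G_v$ only if its lower end is in $K_v$. Therefore

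$$\sum_v \mathrm{length}(G_v)=O(\log n)\,\mathrm{OPT}. \tag{3}$$

The output token of $v$ has the height of $v$ and the type of $G_v$. Its home $H_v$ is the smallest nondegenerate cell containing $N_v\cup\{v\}$, except that the root uses the top cell. Its points are the grid points nearest to the members of $N_v$. The move of $v$ takes the tokens of its children as inputs, with the injections given by $N_c\subseteq N_v\cup\{v\}$. The set $E$ lists the neighbors of $v$ in $N_v$. Since $v\in N_c$, the home of each input contains $v$. So we have a plan.

With exact positions in place of grid points, its price would be OPT. Each grid point occurs in $O(1)$ terms of (2), and its error is $O(\mathrm{side}(H_v)/m)$. The error is zero if $H_v$ is a unit cube, because $m$ is even. For a node $v$ other than the root, if $H_v$ has side $2s\ge2$, then the ends of some edge of $G_v$ lie in different cells of side $s$. By (1), this has probability $O(\mathrm{length}(G_v)/s)$. Summing over $s$, the expected error due to $v$ is $O(\mathrm{length}(G_v)\log n/m)$. By (3), the expected total error is $O(\log^2n/m)\,\mathrm{OPT}$, which is at most $\epsilon\,\mathrm{OPT}$ for a suitable constant in $m$.

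Conversely, take a plan and match its inputs to equal outputs in any way. Heights increase from producer to consumer, so this arranges the nodes in a tree, rooted at the producer of the unmatched final token. Carry out the gluings from the leaves upward. Each edge is created once, by its lower end, so the graph is simple. By Lemma 4 it satisfies $\varphi$. In particular, its degree is at most $\Delta$.

Consider an edge that $v$ creates to its terminal $i$. Follow this terminal upward through the injections until it becomes terminal $0$ of some node $u$, which is the other end of the edge. The points met on the way form a polygonal path from $v$ to $u$. Its first leg is a term of the first sum in (2), and each later leg is a term of a second sum. All edges that use one term of a second sum end at the same node $u$, so there are at most $\Delta$ of them. Hence the price covers the length of the graph. □

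## 4 Hardness of Approximation

### 4.1 Treewidth Two

**Theorem 15.** *There are a constant $\epsilon_0>0$ and a first-order sentence $\varphi$, all of whose models are connected and have treewidth at most 2, such that the $\varphi$-network problem on a line is NP-hard to approximate within $1+\epsilon_0$.*

We reduce from vertex cover in cubic graphs, which is APX-hard [1]. A fixed set of colors cannot name the edges of the cubic graph, so we name them by trees.

Consider rooted trees whose leaves all have the same depth. A set of leaves *spans* the union of their paths to the root. Two such trees of equal depth, with $\Lambda$ leaves each, are *$\gamma$-far* if isomorphic spanned subtrees of the two have at most $(1-\gamma)\Lambda$ leaves.

**Lemma 16 (Key Lemma).** *Let $\gamma=1/128$. In time polynomial in $N$ one can construct $2N$ pairwise $\gamma$-far trees of depth 5, with a common number $\Lambda$ of leaves, in which every vertex has at most $D=O(\log N)$ children.*

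*Proof.* For $0\le i<a$, take the tree whose root has $2^{a-i}$ children, each with $2^i$ leaves. For $i<j$, a common spanned subtree of trees $i$ and $j$ has at most $2^{a-j}2^i$ leaves. So these $a$ trees of depth 2 are pairwise $1/2$-far.

Next suppose we have $2b$ pairwise $\beta$-far trees $S_{i,0},S_{i,1}$, for $1\le i\le b$. The greedy Gilbert–Varshamov construction finds, in time $2^{O(b)}$, at least $2^{b/8}$ binary words of length $b$ at pairwise distance at least $b/4$. For each word $x$, place the trees $S_{i,x_i}$ below a new root.

Consider an isomorphism between spanned subtrees for two words $x\ne y$. If $x_i\ne y_i$, the part inside $S_{i,x_i}$ is mapped into a different member of the old family. It therefore omits at least a $\beta$ fraction of the leaves of $S_{i,x_i}$. So the new trees are pairwise $\beta/4$-far.

Put $b_3=8\lceil\log_2 2N\rceil$, $b_2=8\lceil\log_2 2b_3\rceil$, $b_1=8\lceil\log_2 2b_2\rceil$ and $a=2b_1$. Apply the step with $b_1$, $b_2$ and $b_3$ in turn. Since $2^a=(\log\log N)^{O(1)}$, every vertex has $O(\log N)$ children. □

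*Proof of Theorem 15.*

**The sentence.** The colors distinguish *key vertices* of heights $0,\dots,5$, *anchors* of heights $0,\dots,4$, *clients* of kinds $1,2,3$, *fallbacks*, and a *center*. Key vertices of height 0 are *leaves*. Those of height 5 are *roots*, and also come in kinds $1,2,3$. The sentence states that there is one center, that the following conditions hold, and that there are no other edges.

1. Each key vertex of height $h<5$ has exactly one neighboring key vertex of height $h+1$, its parent. Each key vertex of positive height has a child.
2. The edges between leaves form a perfect matching, and matched leaves have different roots. For each $h$, two leaves have the same ancestor of height $h$ if and only if their partners do.
3. The center is adjacent to every fallback, and to exactly one of the two roots above each matching edge. A root is *on* if it is adjacent to the center, and *off* otherwise.
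4. An anchor of height $h$ has two neighbors: a key vertex of height $h$ and the parent of that vertex.
5. A client has one neighbor, which is a fallback or a root that it accepts. A client of kind $i$ accepts the roots of kind $i$ that are on and the roots of kind $j<i$ that are off.

These conditions are first-order. By conditions 1 and 2, the key vertices form trees that come in isomorphic *pairs*, with corresponding leaves joined. Each pair is a series-parallel graph between its two roots. Adding a vertex adjacent to both ends of an edge keeps the treewidth at most 2, and all remaining edges are bridges. So every model is connected and has treewidth at most 2.

**The instance.** Take a cubic graph on vertices $1,\dots,N$, and give each edge its own tree from Lemma 16, called its *key*. Put

$$\rho_h=10^{(D+1)h},\qquad \rho=\rho_5,\qquad R=100N\rho,\qquad z_u=3R(u-1).$$

For each vertex $u$, lay out copies of the keys of its three edges. Their roots have kinds $1,2,3$ and lie at $z_u$, $z_u+10\rho$ and $z_u+20\rho$. The $i$th child of a key vertex of height $h$ lies $10^i\rho_{h-1}$ to its right. We call this parent relation the *design*. The instance itself contains only colors and positions. Place a fallback at each $z_u+R$, and the center at $0$. Let $n_0$ be the number of nodes so far, and set

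$$B=3N\Lambda n_0^2,\qquad P=BR,\qquad K=16/\gamma,\qquad W=KP/\Lambda.$$

Place $B$ clients of each kind at every $z_u$. For each key vertex $c$ that is not a root, let $d_c$ be the distance to its designed parent, and $\lambda_c$ the number of leaves in its designed subtree. Place $W\lambda_c/d_c$ anchors at $c$, with the height of $c$. This number is an integer because $d_c$ divides $\rho$. Since $\rho=N^{O(1)}$, the instance has polynomial size.

**Claim 1.** *In any solution, the edges of an anchor located at $c$ have total length at least $d_c$. The length is at least $3d_c/2$ if the parent of $c$ differs from its designed parent.*

*Proof.* Let $c$ have height $h$ and designed parent $p$, so $d_c\le\rho_{h+1}/10$. By downward induction on $j$, distinct key vertices of height $j$ are at least $9\rho_j$ apart. Hence every key vertex of height $h+1$ other than $p$ is at least $2d_c$ from $c$. Every other key vertex of height $h$ is at least $d_c/2$ from $c$: for designed siblings this follows from the offsets $10^i\rho_h$, and for the rest from the separation of the parents. So the anchor pays $d_c$ if its neighbors are $c$ and $p$, and at least $3d_c/2$ otherwise. The first option requires $p$ to be the parent of $c$. □

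The anchors therefore cost at least $\sum_cW\lambda_c=3N\cdot5W\Lambda=15KNP$ in total.

Next consider the clients at $z_u$. If all three roots of $u$ are on, every client accepts one of them. Otherwise exactly one kind of client accepts none of them, namely the first kind whose root is off.

**Claim 2.** *A vertex cover of size $\kappa$ gives a solution of length at most $(15KN+\kappa+2)P$.*

*Proof.* Follow the design, and pair the two copies of each key. For each edge, turn on the copy at its endpoint outside the cover if there is one, and either copy otherwise. The anchors cost $15KNP$. Attach each client to a root of its own vertex where possible, at total cost at most $3NB\cdot20\rho\le P$. At most $\kappa B$ clients remain, and each reaches a fallback at cost $R$. The edges among the first $n_0$ nodes cost at most $n_0^2\cdot3NR\le P$. □

**Claim 3.** *A solution of length $(15KN+y)P$ gives, in polynomial time, a vertex cover of size at most $y$.*

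*Proof.* Let the anchors cost $(15KN+y_1)P$ and the clients cost $y_2P$, so that $y_1+y_2\le y$.

Call a leaf *disturbed* if some parent on its designed path to the root has been changed. By Claim 1, changing the parent of $c$ costs an extra $W\lambda_c/2$ or more. So at most $2y_1P/W=2y_1\Lambda/K$ leaves are disturbed.

The *defect* of a root is the number of disturbed leaves below it in the design, plus the number below it in the solution. Call the root *damaged* if its defect is at least $\gamma\Lambda/2$. The defects sum to at most $4y_1\Lambda/K$, so at most $8y_1/(K\gamma)=y_1/2$ roots are damaged.

Suppose the solution pairs two undamaged roots. Then more than $(1-\gamma)\Lambda$ matching edges between their trees have two undisturbed ends. An undisturbed leaf has the same ancestors in the solution as in the design. By condition 2, these leaves span isomorphic subtrees of the two designed keys. Distinct keys are $\gamma$-far, so the two roots belong to the same edge of the cubic graph. It follows that at most $y_1$ roots are paired incorrectly. Hence all but at most $y_1$ edges have their two roots paired with each other.

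Let $Y$ be the set of vertices $u$ that have a root that is off. For each such $u$, there are $B$ clients at $z_u$ that pay at least $R$ each. So $|Y|\le y_2$. By condition 3, $Y$ covers every edge whose roots are paired with each other. Add one endpoint of each remaining edge. □

Let $\kappa^*$ be the size of a minimum vertex cover. By Claims 2 and 3, a $(1+\epsilon)$-approximate solution gives a cover of size at most

$$\kappa^*+2+\epsilon(15KN+\kappa^*+2).$$

In a cubic graph $\kappa^*\ge N/2$, so this is $(1+O(\epsilon)+O(1/N))\kappa^*$. The theorem follows. □

**Remark 2.** Coincident nodes are not essential. A solution has fewer than $2n$ edges, so moving the nodes apart by at most $1/n^2$ each changes its length negligibly.

### 4.2 Degree Four

The last result is a short application of a known idea, that of encoding an input in the number of vertices; compare [12].

**Theorem 17.** *There is a CMSO sentence $\varphi$, all of whose models are planar and have degree at most 4, with the following property. Unless EXP = NEXP, no quasipolynomial time algorithm approximates the $\varphi$-network problem within a constant factor, even on feasible instances on a line.*

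*Proof.* Gottesman and Irani [16] give a fixed tile set, with fixed adjacency and corner constraints, for which it is NEXP-complete to decide whether the $N\times N$ square can be tiled, where $N$ is given in binary. Let $\varphi$ state that the graph is either a square grid that admits such a tiling, or a path whose colors alternate between red and blue. Square grids and their tilings are definable in monadic second-order logic [11].

Place $\lceil N^2/2\rceil$ red nodes at $0$ and $\lfloor N^2/2\rfloor$ blue nodes at $1$. An alternating path always exists, and every such path has length $N^2-1$. If the square can be tiled, then filling a grid row by row, red nodes first, gives a solution of length at most $N+1$. So for large $N$, a constant-factor approximation returns a grid exactly when a tiling exists. Time quasipolynomial in $N^2$ is $2^{\mathrm{poly}(\log N)}$, which would place the tiling problem in EXP. □

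## 5 Conclusions

For trees in the plane, no fixed CMSO constraint prevents a PTAS. For richer shapes, bounds on degree and treewidth together give a QPTAS, and under standard complexity assumptions neither bound suffices alone.

We do not know whether the scheme for trees can be made polynomial in $\mathbb{R}^3$ for every $\varphi$, or whether the scheme of Theorem 11 can be made polynomial in the plane. The exponent in Theorem 3 grows with $1/\epsilon$ and with the number of types, which can be enormous, and a fixed exponent would be desirable. Finally, exchanging pieces of equal type may create crossings, so constraints on the drawing itself lie outside our method.
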